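# All-Path Reachability Logic for Conditional Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** All-path reachability logic proves properties of non-deterministic programs directly from an operational semantics. Its soundness and relative completeness theorems, due to Ştefănescu et al., require semantic rules without premises, and the conditional case was left open. This paper extends both theorems to finite sets of conditional rules, which covers small-step and big-step definitions. The proof system uses first-order reasoning in the configuration model and one fixed well-founded relation on ranks. Its soundness needs no further assumption. It is relatively complete when each instance of a premise starts from finitely many configurations, the rank relation has arbitrarily long chains, and the model codes finite sets of ranked pairs of configurations. The two conditions on the model are strictly weaker than the arithmetic assumptions of the unconditional theorem. If configurations can form lists and represent ranks, these two conditions are also necessary: they hold exactly when one particular claim about a three-rule semantics is derivable.

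## 1. Introduction

An operational semantics is often the only formal description of a programming language, and the only one that has been tested. Reachability logic turns such a description into a program logic. The semantic rules serve as axioms, and one proof system, shared by all languages, derives program properties from them.

The logic comes in two forms. One-path reachability logic [13] accepts conditional rules, such as

$$\langle s_1\parallel s_2,\sigma\rangle\Rightarrow\langle s_1'\parallel s_2,\sigma'\rangle\quad\text{if}\quad\langle s_1,\sigma\rangle\Rightarrow\langle s_1',\sigma'\rangle,$$

but its conclusions concern a single execution. All-path reachability logic [16] derives rules $\varphi\Rightarrow^\forall\varphi'$, which say that every terminating execution from $\varphi$ passes through $\varphi'$. It is sound, and it is relatively complete over models that contain standard arithmetic and an injection of configurations into numbers.

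However, it accepts only unconditional rules. Neither form therefore covers all executions of a concurrent language defined in the usual structural style. The authors of [16] leave this problem as future work. They expect it to need a first-order encoding of reachability, probably over a richer model. Here we solve it over the same models, and over many others.

The obstacle is the proof rule Step. It must show that a configuration can move, and that all its moves end in a given pattern. When rules have premises, the transition relation is a least fixed point. The first task needs a lower bound on this fixed point, and the second needs an upper bound. We let the proof supply both as first-order formulae: a *witness* $U$, checked by descent on ranks, and a *summary* $O$, checked by closure under the semantic rules. The central proof rule is

$$\textbf{Step}\quad\frac{\begin{array}{c}\mathsf{summary}\ O\qquad\mathsf{witness}\ U\qquad\models\varphi\to\exists c'\bigvee_{\mu\in\mathcal S}\mu[\overline U](\square,c')\\ \models\exists c\,\big(\varphi(c)\wedge\mu[O](c,\square)\big)\to\varphi'\quad\text{for each }\mu\in\mathcal S\end{array}}{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'}$$

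Here $\square$ is the current configuration, $\mu[P]$ describes one application of the semantic rule $\mu$ with its premises looked up in $P$, and $\overline U$ is $U$ with its ranks hidden. No encoding occurs in the proof rules.

Sections 2 and 3 fix the specification formalism. Section 4 gives the proof system and Section 5 an example. Sections 6 and 7 prove soundness and relative completeness, and Section 8 examines the assumptions.

**Contributions.**

1. A proof system for all-path reachability over finite conditional semantics. It is sound in every model, for any well-founded rank relation (Theorem 6.1).
2. Relative completeness when each instance of a premise starts from finitely many configurations, ranks form arbitrarily long chains, and the model codes finite sets (Theorem 7.1). This includes all models covered by [16], as well as uncountable ones.
3. A converse for models whose configurations can form lists and represent ranks. There, completeness for all these semantics is equivalent to the two conditions on the model, and to the derivability of a single test claim (Theorem 8.1).
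4. Two limits on other proof systems. None that sees the model only through its first-order theory is both sound in all models and complete over arithmetic. No effective sound one is relatively complete if either finiteness condition on the semantics is dropped (Theorems 8.2 and 8.3).

## 2. Topmost Matching Logic

We recall what we need from [12, 16]. Fix a many-sorted first-order signature with a sort $\mathit{Cfg}$, and a model $\mathcal T$ with non-empty carriers. The elements of sort $\mathit{Cfg}$ are the *configurations*.

A *pattern* is a formula of first-order logic (FOL) in which terms $\pi$ of sort $\mathit{Cfg}$ may also occur as atoms. For a configuration $\gamma$ and a valuation $\rho$, we have $(\gamma,\rho)\models\pi$ iff $\gamma=\rho(\pi)$.

Replacing each such atom by $\square=\pi$ turns a pattern into a FOL formula with a distinguished variable $\square$. Conversely, a formula $\theta(\square)$ is expressed by the pattern $\exists x\,(x\wedge\theta(x))$. We identify the two notions and write $\varphi(t)$ for $\varphi[t/\square]$. The set $\mathit{FV}(\varphi)$ of free variables excludes $\square$, and $\models$ denotes validity in $\mathcal T$. We use definable functions in terms as abbreviations. Variables bound in abbreviations are always fresh.

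We also fix a sort $\mathit{Rank}$ and a formula $v\prec w$ on that sort, with no other free variables, **which defines a well-founded relation in $\mathcal T$**. This does not restrict $\mathcal T$, since the empty relation is allowed. A *chain of length $k$ from $w$* is a sequence $w=w_1\succ w_2\succ\dots\succ w_k$.

## 3. Specifying Reachability

Our rule format follows [13], with premises of two kinds: one step, or any number of steps.

**Definition 3.1.** A *conditional rule* $\mu$ has the form

$$\varphi_l\Rightarrow\varphi_r\quad\text{if}\quad\varphi_1\Rightarrow_{\kappa_1}\varphi_1'\ \wedge\dots\wedge\ \varphi_n\Rightarrow_{\kappa_n}\varphi_n',$$

where $n\ge0$, all the $\varphi$'s are patterns, and $\kappa_i\in\{1,*\}$. A *semantics* $\mathcal S$ is a set of such rules. It is assumed finite everywhere except in Theorem 8.3(b). It is *finitary* if, for each premise and each valuation, only finitely many configurations satisfy $\varphi_i$.

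In small-step and big-step definitions each $\varphi_i$ is a term, so these definitions are finitary. A finitary semantics may be infinitely branching, because a rule may apply under infinitely many valuations.

Let $P=(P_1,P_*)$ be a pair of binary relations on configurations, or a pair of formulae defining them. Let $X_\mu$ be the free variables of $\mu$. Put

$$\begin{aligned}
\mu[P](c,c')&\equiv\exists X_\mu\Big(\varphi_l(c)\wedge\varphi_r(c')\wedge\bigwedge_{i=1}^n\forall d\,\big(\varphi_i(d)\to\exists d'\,(\varphi_i'(d')\wedge P_{\kappa_i}(d,d'))\big)\Big),\\
F_1[P](c,c')&\equiv\bigvee_{\mu\in\mathcal S}\mu[P](c,c'),\\
F_*[P](c,c')&\equiv c=c'\vee\exists d\,\big(P_1(c,d)\wedge P_*(d,c')\big).
\end{aligned}$$

We regard a pair of relations as a subset of a disjoint union. The operator $F=(F_1,F_*)$ is monotone. It therefore has a least fixed point $L$, which is also the least $P$ with $F[P]\subseteq P$. The *transition relation* $\leadsto$ of $\mathcal S$ is $L_1$. The finite stages are $L^0=\emptyset$ and $L^{k+1}=F[L^k]$.

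Call an operator $\Phi$ on sets *finitary* if it is monotone and each element of $\Phi[Y]$ lies in $\Phi[Y_0]$ for some finite $Y_0\subseteq Y$. The least fixed point of such an operator is the union of its finite stages.

**Lemma 3.2.** *$L_*$ is the reflexive-transitive closure $\leadsto^*$. If $\mathcal S$ is finitary, then so is $F$, and $L=\bigcup_kL^k$.*

*Proof.* Closure under $F_*$ gives ${\leadsto^*}\subseteq L_*$. By monotonicity, the pair $(\leadsto,\leadsto^*)$ is then closed under $F$, so it equals $L$.

For the second claim, a rule instance needs one element of $P$ for each configuration satisfying each $\varphi_i$. The operator $F_*$ needs at most two elements. ∎

We keep the notion of validity from [16], but state it for an arbitrary relation.

**Definition 3.3.** Let $R$ be a binary relation on configurations. A finite $R$-path is *complete* if its last configuration has no $R$-successor. A rule $\varphi\Rightarrow^\forall\varphi'$ is *valid for $R$* if, whenever $(\gamma,\rho)\models\varphi$, every complete $R$-path from $\gamma$ contains some $\gamma'$ with $(\gamma',\rho)\models\varphi'$. We write $\mathcal S\models\varphi\Rightarrow^\forall\varphi'$ if the rule is valid for $\leadsto$.

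In a big-step semantics, a program with no terminating run has no transition. An all-path rule from programs to results thus says that some run terminates and that all results are correct. Corollary 7.7 shows how to obtain ordinary Hoare triples as well.

## 4. Reachability Proof System

A sequent has the form $\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'$, with $\mathcal S$ implicit. The *axioms* $\mathcal A$ and the *circularities* $\mathcal C$ are sets of all-path rules. We write $\mathcal S\vdash\varphi\Rightarrow^\forall\varphi'$ if the sequent with both sets empty has a finite derivation.

There are two auxiliary judgments. In $\mathsf{summary}\ O$, the pair $O$ consists of formulae $O_1(c,c')$ and $O_*(c,c')$. In $\mathsf{witness}\ U$, the pair $U$ consists of formulae $U_1(w,c,c')$ and $U_*(w,c,c')$, where $w$ has sort $\mathit{Rank}$. These formulae may have further free variables, but not $\square$. We abbreviate

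$$U^{\prec w}_\kappa(c,c')\equiv\exists v\,\big(v\prec w\wedge U_\kappa(v,c,c')\big),\qquad\overline U_\kappa(c,c')\equiv\exists v\,U_\kappa(v,c,c').$$

Three proof rules refer to the semantics.

$$\textbf{Summary}\quad\frac{\models F_\kappa[O](c,c')\to O_\kappa(c,c')\quad\text{for }\kappa\in\{1,*\}}{\mathsf{summary}\ O}$$

$$\textbf{Descent}\quad\frac{\models U_\kappa(w,c,c')\to F_\kappa[U^{\prec w}](c,c')\quad\text{for }\kappa\in\{1,*\}}{\mathsf{witness}\ U}$$

$$\textbf{Step}\quad\frac{\begin{array}{c}\mathsf{summary}\ O\qquad\mathsf{witness}\ U\qquad\models\varphi\to\exists c'\,F_1[\overline U](\square,c')\\ \models\exists c\,\big(\varphi(c)\wedge\mu[O](c,\square)\big)\to\varphi'\quad\text{for each }\mu\in\mathcal S\end{array}}{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'}$$

The other seven are taken unchanged from [16].

$$\textbf{Axiom}\ \ \frac{(\varphi\Rightarrow^\forall\varphi')\in\mathcal A}{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'}\qquad\qquad\textbf{Reflexivity}\ \ \frac{}{\mathcal A\vdash_\emptyset\varphi\Rightarrow^\forall\varphi}$$

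$$\textbf{Transitivity}\ \ \frac{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\psi\qquad\mathcal A\cup\mathcal C\vdash_\emptyset\psi\Rightarrow^\forall\varphi'}{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'}$$

$$\textbf{Case Analysis}\ \ \frac{\mathcal A\vdash_{\mathcal C}\psi_1\Rightarrow^\forall\varphi'\qquad\mathcal A\vdash_{\mathcal C}\psi_2\Rightarrow^\forall\varphi'}{\mathcal A\vdash_{\mathcal C}\psi_1\vee\psi_2\Rightarrow^\forall\varphi'}$$

$$\textbf{Abstraction}\ \ \frac{\mathcal A\vdash_{\mathcal C}\psi\Rightarrow^\forall\varphi'\qquad X\cap\mathit{FV}(\varphi')=\emptyset}{\mathcal A\vdash_{\mathcal C}\exists X\,\psi\Rightarrow^\forall\varphi'}$$

$$\textbf{Consequence}\ \ \frac{\models\varphi\to\psi\qquad\mathcal A\vdash_{\mathcal C}\psi\Rightarrow^\forall\psi'\qquad\models\psi'\to\varphi'}{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'}$$

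$$\textbf{Circularity}\ \ \frac{\mathcal A\vdash_{\mathcal C\cup\{\varphi\Rightarrow^\forall\varphi'\}}\varphi\Rightarrow^\forall\varphi'}{\mathcal A\vdash_{\mathcal C}\varphi\Rightarrow^\forall\varphi'}$$

We call the first implication in Step its *progress premise* and the others its *safety premises*. Since $F_1$ is a disjunction, Summary also splits into one implication per semantic rule, plus one for $F_*$.

The choices $O=(\mathit{true},\mathit{true})$ and $U=(\mathit{false},\mathit{false})$ are always available. For an unconditional rule, $\mu[P]$ does not depend on $P$, and the safety premises are equivalent to those of [16]. That paper assumes that $\varphi_r$ is satisfiable under every valuation under which $\varphi_l$ is. With this assumption the progress premises are equivalent too. The two systems thus derive the same sequents on the semantics treated in [16].

## 5. Verifying Programs

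Consider a language with one integer register. Statements are built from $\mathtt{dec}\ k$, non-deterministic choice $\oplus$, and $\mathtt{loop}$. Configurations are pairs $\langle s,n\rangle$ and results $\langle n\rangle$, and all constructors are free. The big-step rules are

$$\begin{aligned}
\langle\mathtt{dec}\ k,n\rangle&\Rightarrow\langle n-k\rangle\\
\langle s_1\oplus s_2,n\rangle&\Rightarrow\langle m\rangle&&\text{if }\langle s_i,n\rangle\Rightarrow_1\langle m\rangle\qquad(i=1,2)\\
\langle\mathtt{loop}\ s,n\rangle\wedge n\le0&\Rightarrow\langle n\rangle\\
\langle\mathtt{loop}\ s,n\rangle\wedge n>0&\Rightarrow\langle m\rangle&&\text{if }\langle s,n\rangle\Rightarrow_1\langle p\rangle\ \wedge\ \langle\mathtt{loop}\ s,p\rangle\Rightarrow_1\langle m\rangle.
\end{aligned}$$

Let $B=\mathtt{dec}\ 1\oplus\mathtt{dec}\ 2$. We derive

$$\langle\mathtt{loop}\ B,a\rangle\wedge a\ge0\ \Rightarrow^\forall\ \langle0\rangle\vee\langle-1\rangle.$$

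Take $O_*\equiv\mathit{true}$. Let $O_1(c,c')$ be the conjunction of the following clauses, universally quantified over $k$ and $n$:

$$\begin{aligned}
c=\langle\mathtt{dec}\ k,n\rangle&\to c'=\langle n-k\rangle,\\
c=\langle B,n\rangle&\to c'=\langle n-1\rangle\vee c'=\langle n-2\rangle,\\
c=\langle\mathtt{loop}\ B,n\rangle\wedge n\ge-1&\to c'=\langle0\rangle\vee c'=\langle-1\rangle.
\end{aligned}$$

In Summary, only the last semantic rule needs an argument. There $n>0$, so the second clause gives $p\ge-1$, and the third gives $m\in\{0,-1\}$.

For the witness, use integer ranks with $v\prec w$ iff $0\le v<w$. Take $U_*\equiv\mathit{false}$. Let $U_1(w,c,c')$ say that one of the following holds for some $n$:

$$\begin{aligned}
&c=\langle\mathtt{dec}\ 1,n\rangle\wedge c'=\langle n-1\rangle,\\
&c=\langle B,n\rangle\wedge c'=\langle n-1\rangle\wedge w\ge1,\\
&c=\langle\mathtt{loop}\ B,n\rangle\wedge c'=\langle0\rangle\wedge0\le n<w.
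\end{aligned}$$

In Descent, the first case is an instance of the first semantic rule. The second case uses the first at rank $0$. The third uses the exit rule if $n=0$. If $n>0$, it uses the last rule with $p=n-1$ and premises of ranks $1$ and $n$.

Step now gives the claim. The summary constrains all choices, while the witness follows just one. The only arithmetic involved is linear.

## 6. Soundness

Soundness needs only the well-foundedness of $\prec$. In particular, $\mathcal S$ need not be finitary.

**Theorem 6.1 (Soundness).** *If $\mathcal S\vdash\varphi\Rightarrow^\forall\varphi'$, then $\mathcal S\models\varphi\Rightarrow^\forall\varphi'$.*

*Proof.* Call $\psi\Rightarrow^\forall\psi'$ a *one-step rule for $R$* if, whenever $(\gamma,\rho)\models\psi$, the configuration $\gamma$ has an $R$-successor and all its $R$-successors satisfy $\psi'$ under $\rho$. By Lemma 6.3 below, every conclusion of Step is a one-step rule for $\leadsto$. Lemma 6.4 then gives the theorem. ∎

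**Lemma 6.2.** *Suppose $\mathsf{summary}\ O$ and $\mathsf{witness}\ U$ are derivable. Under each valuation of their further free variables:*

1. *$\overline U\subseteq L\subseteq O$;*
2. *if no chain has length greater than $h$, then $\overline U\subseteq L^h$.*

*Proof.* Summary states that $F[O]\subseteq O$, so $L\subseteq O$.

Write $U(w)$ for the pair of relations at rank $w$. Descent states that $U(w)\subseteq F[U^{\prec w}]$. If $U(v)\subseteq L$ for all $v\prec w$, then $U(w)\subseteq F[L]=L$. Well-founded induction gives (1).

For (2), we show by induction on $k\ge1$ that $U(w)\subseteq L^k$ if no chain from $w$ is longer than $k$. For such $w$ we have $U^{\prec w}\subseteq L^{k-1}$: the left side is empty when $k=1$, and otherwise the induction hypothesis applies to each $v\prec w$. Hence $U(w)\subseteq F[L^{k-1}]=L^k$. ∎

**Lemma 6.3.** *In any derivation, every conclusion of Step is a one-step rule for $\leadsto$.*

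*Proof.* Lemma 6.2 and monotonicity give $F_1[\overline U]\subseteq{\leadsto}\subseteq F_1[O]$ under each valuation. The progress premise and the first inclusion provide a successor. The safety premises and the second inclusion place every successor in $\varphi'$. ∎

The next lemma is the induction of [16, Section 7], carried out for an arbitrary relation. This generality is needed in Section 8.

**Lemma 6.4.** *Suppose that every conclusion of Step in a derivation of $\mathcal S\vdash\varphi\Rightarrow^\forall\varphi'$ is a one-step rule for $R$. Then $\varphi\Rightarrow^\forall\varphi'$ is valid for $R$.*

*Proof.* Call a rule *$n$-valid* if it meets Definition 3.3 on all complete $R$-paths $\gamma_1\dots\gamma_k$ with $k\le n$. Call it *strictly $n$-valid* if the required $\gamma_i$ can always be chosen with $i>1$. Both properties persist when $n$ decreases, and both are vacuous for $n\le0$.

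We prove the following for every sequent $\mathcal A\vdash_{\mathcal C}\nu$ of the derivation and every $n$.

> If all rules of $\mathcal A$ are strictly $n$-valid and all rules of $\mathcal C$ are strictly $(n-1)$-valid, then $\nu$ is $n$-valid, and strictly so if $\mathcal C\ne\emptyset$.

At the root this gives the lemma. We use induction on the derivation.

**Step.** The first configuration has a successor, so a complete path has a second configuration. That configuration satisfies the target.

**Axiom, Reflexivity.** Axioms are strictly $n$-valid by assumption. In Reflexivity, $\mathcal C$ is empty and $i=1$ works.

**Case Analysis, Consequence.** Use the index supplied by the appropriate premise.

**Abstraction.** Change $\rho$ on $X$ so that $\gamma_1$ satisfies $\psi$, and use the index supplied by the premise. The change does not affect $\varphi'$.

**Transitivity.** The first premise gives an $i$ with $(\gamma_i,\rho)\models\psi$, where $i>1$ if $\mathcal C\neq\emptyset$. If $i=1$, then $\mathcal C$ is empty, and we apply the induction hypothesis for the second premise at $n$. If $i>1$, the suffix from $\gamma_i$ is a complete path with at most $n-1$ configurations. All rules of $\mathcal A\cup\mathcal C$ are strictly $(n-1)$-valid. The hypothesis for the second premise at $n-1$ therefore gives a suitable index $j\ge i>1$.

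**Circularity.** We show by induction on $m\le n$ that $\nu$ is strictly $m$-valid. This is vacuous for $m\le0$. Suppose it holds for $m-1$. Then $\mathcal A$ is strictly $m$-valid and $\mathcal C\cup\{\nu\}$ is strictly $(m-1)$-valid. The premise has a non-empty set of circularities, so its induction hypothesis makes $\nu$ strictly $m$-valid. ∎

## 7. Relative Completeness

As usual, completeness is relative to an oracle for first-order validity in $\mathcal T$. We work under three assumptions.

> **Framework.**
>
> **(F1)** $\mathcal S$ is finite and finitary.
>
> **(F2)** The relation $\prec$ has chains of every finite length.
>
> **(F3)** $\mathcal T$ *codes finite sets*: there is a formula $\mathit{mem}(\bar s,w,c,c')$ such that, as the tuple $\bar s$ varies, the sets defined by $\mathit{mem}(\bar s,\cdot,\cdot,\cdot)$ are exactly the finite subsets of $\mathit{Rank}\times\mathit{Cfg}\times\mathit{Cfg}$.

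**Theorem 7.1 (Relative Completeness).** *Under (F1)–(F3), if $\mathcal S\models\varphi\Rightarrow^\forall\varphi'$, then $\mathcal S\vdash\varphi\Rightarrow^\forall\varphi'$.*

The proof has three parts. Quantification over finite sets defines the least fixed point of any finitary first-order operator. Applying this three times gives an exact summary, an exact witness, and an invariant. One use of Step and one of Circularity then derive the claim.

### 7.1. Encoding Fixed Points in FOL

By projection, (F3) also codes the finite subsets of $\mathit{Cfg}^2$ and of $\mathit{Cfg}$. Consider operators on tuples of relations, each of type $\mathit{Cfg}$, $\mathit{Cfg}^2$ or $\mathit{Rank}\times\mathit{Cfg}^2$. Such an operator is *first-order* if it is given by FOL formulae with predicate symbols for its arguments. The formulae may have parameters of any sort.

**Lemma 7.2.** *Assume (F3). Let $\Phi$ be a first-order operator that is finitary for every value of its parameters. Then each component of its least fixed point is defined by a FOL formula with the same parameters.*

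*Proof.* Fix the parameters and let $I$ be the least fixed point. We claim that $t\in I$ iff

$$\exists\text{ finite }Y\ \ \forall\text{ finite }Z\ \ \big(Y\cap\Phi[Z]\subseteq Z\ \to\ t\in Z\big).\tag{1}$$

Using one code for each component of $Y$ and $Z$, assumption (F3) turns (1) into a FOL formula.

Suppose $Y$ witnesses (1), and take $Z=Y\cap I$. Then $Y\cap\Phi[Z]\subseteq Y\cap\Phi[I]=Z$. Hence $t\in Z\subseteq I$.

Conversely, we construct a set $Y_t$ witnessing (1) by induction on the first stage containing $t$. There is a finite set $E$ of elements of earlier stages with $t\in\Phi[E]$. Put

$$Y_t=\{t\}\cup\bigcup_{u\in E}Y_u.$$

Let $Z$ be finite with $Y_t\cap\Phi[Z]\subseteq Z$. Then $Y_u\cap\Phi[Z]\subseteq Z$ for each $u\in E$, so $E\subseteq Z$. Therefore $t\in Y_t\cap\Phi[Z]\subseteq Z$. ∎

### 7.2. Encoding the Transition System in FOL

**Lemma 7.3.** *Under (F1) and (F3), some pair of formulae $\mathit{step}=(\mathit{step}_1,\mathit{step}_*)$ defines $L$, and $\mathsf{summary}\ \mathit{step}$ is derivable.*

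*Proof.* Lemmas 3.2 and 7.2 provide the formulae. The premises of Summary hold because $F[L]=L$. ∎

**Lemma 7.4.** *Under (F1)–(F3), there is a pair of formulae $W$ such that $\mathsf{witness}\ W$ is derivable and $\overline W$ defines $L$.*

*Proof.* On pairs $V$ of subsets of $\mathit{Rank}\times\mathit{Cfg}^2$, consider the monotone first-order operator

$$G_\kappa[V](w,c,c')\equiv F_\kappa[V^{\prec w}](c,c').$$

Membership in $F[V^{\prec w}]$ depends on finitely many elements of $V^{\prec w}$, and each of these comes from one element of $V$. So $G$ is finitary.

Let $W$ define the least fixed point of $G$, by Lemma 7.2. The inclusion $W\subseteq G[W]$ is exactly what Descent requires. Lemma 6.2 then gives $\overline W\subseteq L$.

For the reverse inclusion, we show that $L^k\subseteq W(w)$ whenever a chain of length $k$ starts at $w$. We have $L^{k-1}\subseteq W^{\prec w}$. This is trivial for $k=1$, and otherwise follows by induction from the second element of the chain. Thus

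$$L^k\subseteq F[W^{\prec w}]=W(w).$$

By (F2), every $L^k$ is contained in $\overline W$. By Lemma 3.2, so is $L$. ∎

### 7.3. Encoding Semantic Validity in FOL

**Lemma 7.5.** *Assume (F1), (F3) and $\mathcal S\models\varphi\Rightarrow^\forall\varphi'$. There is a pattern $J$ such that*

1. $\models\varphi\to J\vee\varphi'$;
2. $\models\exists c\,(J(c)\wedge\mathit{step}_1(c,\square))\to J\vee\varphi'$;
3. $\models J\to\exists c'\,\mathit{step}_1(\square,c')$.

*Proof.* Consider the operator

$$H[Y](c)\equiv\neg\varphi'(c)\wedge\Big(\varphi(c)\vee\exists d\,\big(Y(d)\wedge\mathit{step}_1(d,c)\big)\Big),$$

whose parameters are the free variables of $\varphi$ and $\varphi'$. It is first-order and finitary. Let $J$ define its least fixed point. Properties (1) and (2) follow from the fixed-point equation.

For (3), let $(\gamma,\rho)\models J$. By induction on stages, some path leads to $\gamma$ from a configuration satisfying $\varphi$ and contains no configuration satisfying $\varphi'$, all under $\rho$. If $\gamma$ had no successor, this path would be complete. That would contradict $\mathcal S\models\varphi\Rightarrow^\forall\varphi'$. ∎

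### 7.4. Relative Completeness

*Proof of Theorem 7.1.* Take $J$ from Lemma 7.5, and let $\nu$ be the rule $J\Rightarrow^\forall\varphi'$. We use Step with the summary $\mathit{step}$ and the witness $W$. Both $F_1[\mathit{step}]$ and $F_1[\overline W]$ define $\leadsto$. Hence properties (3) and (2) of $J$ give the progress and safety premises of the first line below.

$$\begin{array}{rll}
1.&\emptyset\vdash_{\{\nu\}}J\Rightarrow^\forall J\vee\varphi'&\text{Step}\\
2.&\{\nu\}\vdash_\emptyset J\vee\varphi'\Rightarrow^\forall\varphi'&\text{Axiom, Reflexivity, Case Analysis}\\
3.&\emptyset\vdash_{\{\nu\}}J\Rightarrow^\forall\varphi'&\text{Transitivity on 1 and 2}\\
4.&\emptyset\vdash_\emptyset J\Rightarrow^\forall\varphi'&\text{Circularity on 3}\\
5.&\emptyset\vdash_\emptyset J\vee\varphi'\Rightarrow^\forall\varphi'&\text{4, Reflexivity, Case Analysis}\\
6.&\emptyset\vdash_\emptyset\varphi\Rightarrow^\forall\varphi'&\text{Consequence on 5, by property (1)}
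\end{array}$$

∎

Call $\mathcal T$ *arithmetical* if it meets the assumptions of [16]: it has a sort interpreted as $(\mathbb N,0,1,+,\times)$ and an injective operation $\alpha:\mathit{Cfg}\to\mathbb N$.

**Corollary 7.6.** *Over an arithmetical model, with $\prec$ the order of $\mathbb N$, the proof system is sound and relatively complete for every finite finitary semantics.*

*Proof.* Assumption (F2) is clear. Gödel's definable function $\beta$ represents every finite sequence of numbers as an initial segment of $\beta(a,b,0),\beta(a,b,1),\dots$ for suitable $a$ and $b$. Let $\mathit{mem}((k,a,b),w,c,c')$ be

$$\exists i<k\ \big(\beta(a,b,3i)=w\ \wedge\ \beta(a,b,3i+1)=\alpha(c)\ \wedge\ \beta(a,b,3i+2)=\alpha(c')\big).$$

Every finite set of triples is an instance. Every instance is finite because $\alpha$ is injective. So (F3) holds. ∎

Conditions (F2) and (F3) are strictly weaker than being arithmetical. Any model satisfies them after we add a rank sort $(\mathbb N,<)$ and a sort of finite sets of triples with membership. This applies also to models with uncountably many configurations, where no $\alpha$ exists.

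For Hoare-style partial correctness, ranks are not needed. Let $\mathit{res}$ be a pattern without free variables, describing results. Call $\mathcal S$ *big-step* if every rule's left side implies $\neg\mathit{res}$, and the right side of every rule and every premise implies $\mathit{res}$. Let $\mathcal S^\circ$ be $\mathcal S$ together with the rule $x\wedge\neg\mathit{res}\Rightarrow x$.

**Corollary 7.7.** *Assume (F1) and (F3). Let $\mathcal S$ be big-step, let $\varphi$ imply $\neg\mathit{res}$, and let $\varphi'$ imply $\mathit{res}$. The following are equivalent.*

1. *Whenever $(\gamma,\rho)\models\varphi$ and $\gamma\leadsto\gamma'$ in $\mathcal S$, we have $(\gamma',\rho)\models\varphi'$.*
2. *$\mathcal S^\circ\vdash\varphi\Rightarrow^\forall\varphi'$, with $\prec$ the empty relation.*

*Proof.* Loops at non-results do not change $\leadsto^*$. They cannot satisfy a one-step premise either, since its target is a result. So the transitions of $\mathcal S^\circ$ are those of $\mathcal S$ together with these loops.

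The complete paths from a non-result $\gamma$ are therefore the paths $\gamma,\dots,\gamma,\gamma'$ with $\gamma\leadsto\gamma'$ in $\mathcal S$. Thus (1) is equivalent to $\mathcal S^\circ\models\varphi\Rightarrow^\forall\varphi'$, and (2) implies (1) by soundness.

For the converse, repeat the proof of Theorem 7.1 for $\mathcal S^\circ$ with the witness $(\mathit{false},\mathit{false})$. Configurations in $J$ have successors, so they are not results. The added rule then gives the progress premise. Lemma 7.4, the only place where (F2) was used, is no longer needed. ∎

## 8. Necessity of the Assumptions

### 8.1. The Conditions on the Model

Say that $\mathcal T$ *has lists* if the following are definable without parameters:

- a configuration $\mathit{nil}$;
- an injective binary operation $::$ on configurations whose range omits $\mathit{nil}$;
- an injection $\iota:\mathit{Rank}\to\mathit{Cfg}$.

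We do not require these operations to generate the configurations. Every arithmetical model with infinitely many configurations has lists, for $\mathit{Rank}=\mathbb N$. Indeed, $\beta$ defines the increasing enumeration of the range of $\alpha$, and hence a bijection between $\mathit{Cfg}$ and $\mathbb N$.

A *list* is a configuration $\gamma_1::(\dots::(\gamma_k::\mathit{nil}))$ with $k$ finite. Its length and entries are uniquely determined. Let $M(l,x)$ mean that $l$ is a list and $x$ is one of its entries. Define

$$\mathit{ok}=\mathit{nil},\qquad\mathit{start}=\mathit{nil}::\mathit{nil},\qquad\mathit{ask}(l,x)=\mathit{start}::(l::x).$$

The map $\mathit{ask}$ is injective, and its range omits the two distinct configurations $\mathit{ok}$ and $\mathit{start}$. Let $\mathcal S_0$ be the finitary semantics

$$\begin{aligned}
\mathit{ask}(x::\mathit{nil},\,x)&\Rightarrow\mathit{ok}\\
\mathit{ask}(y::l,\,z)\wedge(z=x\vee z=y)&\Rightarrow\mathit{ok}&&\text{if }\mathit{ask}(l,x)\Rightarrow_1\mathit{ok}\\
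\mathit{start}&\Rightarrow\mathit{ask}(l,x)&&\text{if }\mathit{ask}(l,x)\Rightarrow_1\mathit{ok}.
\end{aligned}$$

**Theorem 8.1 (Exactness).** *If $\mathcal T$ has lists, the following are equivalent.*

- *(a) For every finite finitary semantics, every valid all-path rule is derivable.*
- *(b) $\mathcal S_0\vdash\mathit{start}\Rightarrow^\forall\mathit{ok}$.*
- *(c) Condition (F2) holds and $M$ is definable.*
- *(d) Conditions (F2) and (F3) hold.*

*Proof.* We first determine the transitions of $\mathcal S_0$. Induction on $k$ shows that

$$(\mathit{ask}(l,x),\gamma')\in L_1^k\ \text{ implies }\ \gamma'=\mathit{ok},\ M(l,x),\text{ and }l\text{ has length at most }k.\tag{2}$$

Conversely, $M(l,z)$ implies $\mathit{ask}(l,z)\leadsto\mathit{ok}$, by induction on the length of $l$. For length one, use the first rule. Otherwise use the second, taking $x=z$ if $z$ occurs in the tail, and any entry of the tail for $x$ if it does not. So the transitions are exactly

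$$\mathit{start}\leadsto\mathit{ask}(l,x)\leadsto\mathit{ok}\qquad\text{for }(l,x)\in M.$$

**(a) implies (b).** The relation $M$ is non-empty, so every complete path from $\mathit{start}$ ends in $\mathit{ok}$.

**(b) implies (c).** Fix a derivation. Let $\psi_1,\dots,\psi_m$ be the left sides of its Step conclusions. Let $D$ be the set of configurations defined by

$$\bigvee_{j=1}^m\exists\mathit{FV}(\psi_j)\ \psi_j.$$

By Lemma 6.3, every member of $D$ has a successor. Hence $\mathit{ask}(l,x)\in D$ implies $M(l,x)$.

Now let $R$ consist of the transitions whose source is in $D$. A configuration satisfying some $\psi_j$ has the same successors under $R$ as under $\leadsto$. So every Step conclusion of the derivation is a one-step rule for $R$. By Lemma 6.4, the rule $\mathit{start}\Rightarrow^\forall\mathit{ok}$ is valid for $R$.

It follows that $\mathit{start}\in D$, since otherwise $\mathit{start}$ alone would be a complete $R$-path missing $\mathit{ok}$. If $M(l,x)$ holds, then $\mathit{start},\mathit{ask}(l,x)$ is thus an $R$-path. It misses $\mathit{ok}$, so it is not complete, and therefore $\mathit{ask}(l,x)\in D$. We have proved

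$$M(l,x)\iff\mathit{ask}(l,x)\in D.$$

This is a first-order definition of $M$.

Suppose now that no chain is longer than $h$. By the progress premises and Lemma 6.2(2), every member of $D$ is the source of a pair in $L_1^{h+1}$. But $D$ contains $\mathit{ask}(l,x)$ for some list $l$ of length $h+2$, contradicting (2). So (F2) holds.

**(c) implies (d).** Put $\mathit{mem}(s,w,c,c')\equiv M\big(s,\ \iota(w)::(c::c')\big)$. Triples are represented injectively, so every instance is finite. Every finite set of triples is obtained by listing its elements.

**(d) implies (a).** This is Theorem 7.1. ∎

### 8.2. Well-Foundedness

Our proof system relies on one fact about the model that need not follow from its first-order theory, namely that $\prec$ is well-founded. Some such fact is unavoidable. Let $\mathcal N$ be the standard model of arithmetic, with numbers as configurations and $\alpha$ the identity.

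**Theorem 8.2.** *Consider any notion of derivability that depends only on the semantics, the claimed rule, and the first-order theory of the model. For finite finitary semantics, it cannot be both sound in all models and complete in $\mathcal N$.*

*Proof.* Take the semantics

$$1\Rightarrow0,\qquad\qquad n+1\Rightarrow0\ \text{ if }\ n\Rightarrow_10.$$

By compactness, $\mathcal N$ has an elementary extension $\mathcal N'$ with a non-standard element. In both models, the transitions are exactly $k\leadsto0$ for standard $k\ge1$.

The rule $\mathit{true}\Rightarrow^\forall0$ is therefore valid in $\mathcal N$. It fails in $\mathcal N'$, where a non-standard element forms a complete path by itself. The two models have the same theory, so the rule is derivable for both or for neither. ∎

### 8.3. The Conditions on the Semantics

Call a proof system *effective* if its proofs are finite and can be checked by an algorithm with an oracle for the theory of the model. Its theorems are then recursively enumerable in that theory.

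**Theorem 8.3.** *Over $\mathcal N$, each of the following classes contains a semantics for which no effective proof system is sound and relatively complete:*

- *(a) finite semantics, not required to be finitary;*
- *(b) infinite but decidable sets of unconditional rules.*

*Proof.* Let $\mathit{Tr}$ be the set of codes of true prenex sentences of arithmetic. It is Turing equivalent to the theory of $\mathcal N$. Let $K$ be the set of indices of oracle machines that halt on empty input with oracle $\mathit{Tr}$. By the relativized halting theorem, the complement of $K$ is not recursively enumerable in $\mathit{Tr}$.

From numbers $e$ and $t$ we compute a prenex sentence $\theta_{e,t}$. If $t$ records a halting run of machine $e$ with guessed oracle answers, then $\theta_{e,t}$ states that all the guesses are right. It is obtained by conjoining the queried sentences or their negations; queries that are not codes of prenex sentences are checked outright. For all other $t$, it is $0=1$. Thus $e\in K$ iff some $\theta_{e,t}$ is true.

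In this proof let $\mathit{ok}=0$, $\mathit{bad}=1$, $\mathit{run}(e)=2e+2$ and $\mathit{tr}(a)=2a+3$. Let $Q(a)$ say that $a$ codes a true quantifier-free sentence. Let $E(a)$ and $A(a)$ say that $a$ codes a prenex sentence beginning with $\exists$ and with $\forall$, respectively. Let $a[m]$ code the result of instantiating the first quantifier with the numeral $m$, with value $0$ on other inputs. These relations and functions are computable, hence definable in $\mathcal N$.

For (a), take

$$\begin{aligned}
\mathit{tr}(a)\wedge Q(a)&\Rightarrow\mathit{ok}\\
\mathit{tr}(a)\wedge E(a)&\Rightarrow\mathit{ok}&&\text{if }\mathit{tr}(a[m])\Rightarrow_1\mathit{ok}\\
\mathit{tr}(a)\wedge A(a)&\Rightarrow\mathit{ok}&&\text{if }\big(\exists m\ \mathit{tr}(a[m])\big)\Rightarrow_1\mathit{ok}\\
\mathit{run}(e)&\Rightarrow\mathit{ok}\\
\mathit{run}(e)&\Rightarrow\mathit{bad}&&\text{if }\mathit{tr}(\ulcorner\theta_{e,t}\urcorner)\Rightarrow_1\mathit{ok}.
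\end{aligned}$$

The second rule needs a transition for some $m$, and the third needs one for every $m$. Induction on the number of quantifiers gives $\mathit{tr}(a)\leadsto\mathit{ok}$ iff $a\in\mathit{Tr}$.

For (b), keep the rule $\mathit{run}(e)\Rightarrow\mathit{ok}$. For every pair of numerals $e,t$, add

$$\mathit{run}(e)\wedge(t=t)\wedge\theta_{e,t}\Rightarrow\mathit{bad}.$$

This set is decidable, since $e$ and $t$ can be read off each rule. Its transition relation is the union of those of its rules.

In both cases $\mathit{run}(e)$ always moves to $\mathit{ok}$, moves to $\mathit{bad}$ iff $e\in K$, and has no other move. Neither $\mathit{ok}$ nor $\mathit{bad}$ has a successor. So for a numeral $e$, the rule $\mathit{run}(e)\Rightarrow^\forall\mathit{ok}$ is valid iff $e\notin K$. The valid rules are therefore not recursively enumerable in the theory of $\mathcal N$. ∎

## 9. Related Work

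The principles behind the two auxiliary rules are classical. Summary is Park's fixed-point induction [11], and Descent applies Floyd's ranking method [7] to derivations of transitions. Harel's arithmetical completeness for dynamic logic [8] likewise relies on a standard copy of the natural numbers. Theorem 8.2 adapts the familiar compactness argument about total correctness; see [1].

Relative completeness is due to Cook [6]. Obtaining expressiveness from finite collections of data or from inductive definitions is an established idea, used by Tucker and Zucker [17] and by Blass and Gurevich [3]. Lemma 7.2 is a standard fact of this kind, proved here in the form we need. Bergstra and Tucker [2] showed that expressiveness is not necessary for the completeness of Hoare logic in general, although it is for certain computable structures. Theorem 8.1 gives necessity in every model with lists. Its proof depends on progress: a derivation must cover every successor of $\mathit{start}$ and certify that each can move again.

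Zhang's parameterized dynamic logic [19] reasons from operational semantics, but takes a sound and complete calculus for transitions as a parameter. Voogd et al. [18] obtain correct and complete symbolic execution from a structural rule format. Their notion of completeness compares symbolic runs with concrete ones.

**Language-independent proof systems.** The closest work is [16]. From it we take the definition of validity, seven proof rules, the induction in Lemma 6.4, and the plan of proving completeness through one definable invariant. Conditional reachability rules come from the one-path logic of [13]. The all-path calculi of Ciobâcă and Lucanu [5] and of Skeirik et al. [15] allow logical constraints on semantic rules, but not transition premises.

Moore et al. [10] and Rusu and Nowak [14] give complete coinductive methods over a transition relation supplied in the metalogic. Li et al. [9] give a sound and complete method for partial correctness over big-step semantics, which is the nearest counterpart of Summary and Corollary 7.7. These three works use predicates of the metalogic as assertions, so first-order definability in the configuration model is not at issue. Matching $\mu$-logic [4] adds fixed-point binders to patterns, whereas all verification conditions here remain first-order.

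## 10. Conclusion and Future Work

All-path reachability logic extends to conditional semantics once Step may use a summary and a ranked witness. For finite finitary semantics, the resulting system is sound and relatively complete over every model covered by the unconditional theorem, with no enrichment of the model. Among models with lists, it is complete for these semantics exactly when ranks form arbitrarily long chains and finite sets can be coded.

The new rules have not been implemented, and their soundness has not been mechanized. We have also not treated negative premises. Finally, Definition 3.3 does not distinguish a stuck configuration from one whose premises diverge. A logic making that distinction could express the absence of run-time errors in big-step programs that need not terminate.
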